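\documentclass[leqno,12pt]{article}
\usepackage{amsmath}
\usepackage[margin=1in]{geometry}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\sect}[1]{\par\vspace{5mm}{\bf #1}\hspace{3mm}}
\newcommand{\head}[1]{\par\vspace{3mm}{\sc #1}.\ }
\newcommand{\done}{\hspace{0.1in}\rule{1.5mm}{3mm}\par\vspace{3mm}}
\begin{document}

\begin{center}
{\bf\Large A Short Proof of the Kiefer-Wolfowitz Convergence Rates under Common Random Numbers}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vspace{5mm}
\centerline{\bf Abstract}
\begin{center}
\parbox{5.5in}{Dai (2015) showed that the Kiefer-Wolfowitz algorithm, run with common random numbers and sampling by inversion, has best convergence rate $n^{-2/5}$ when the sample paths jump and $n^{-1/2}$ when they do not. We give a short, self-contained proof that these rates are attained and cannot be improved. Optimality follows for all the stepsize exponents at once by summing the recursion from $n$ to $2n$. The variance estimate comes from following one sample path in the parameter, and needs no asymptotic expansion.}
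\end{center}

\sect{1. Introduction.}
Let $\Theta$ be an interval and let $J(\theta)=E[Y(\theta,\xi)]$, where $Y(\theta,\xi)=L(X(\theta,\xi))$ is the output of a simulation with parameter $\theta\in\Theta$, driven by a random number $\xi$ uniform on $(0,1)$. We seek the minimizer $\theta^*$ of $J$, an interior point of $\Theta$. The {\em Kiefer-Wolfowitz} (KW) algorithm [Kiefer and Wolfowitz (1952)] starts from a given $\theta_{n_0}$ and sets
\begin{equation}\label{kw}
\theta_{n+1}=\theta_n-a_nh_n,\qquad n\ge n_0\ge1,
\end{equation}
where $h_n$ is a difference quotient of two outputs. With {\em common random numbers} (CRN), both outputs use the same $\xi_n$. The symmetric and one-sided differences are
\begin{align}
h_n&=\frac{Y(\theta_n+\delta_n,\xi_n)-Y(\theta_n-\delta_n,\xi_n)}{2\delta_n},\label{sym}\\
h_n&=\frac{Y(\theta_n+\delta_n,\xi_n)-Y(\theta_n,\xi_n)}{\delta_n}.\label{one}
\end{align}
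Put $r_n=(E[(\theta_n-\theta^*)^2])^{1/2}$. The algorithm has rate $n^{-\sigma}$ if $r_n=O(n^{-\sigma})$.

The effect of CRN on finite differences was studied by Glynn (1989), Glasserman and Yao (1992), and L'Ecuyer and Perron (1994). L'Ecuyer and Yin (1998) derived rates for stochastic approximation from given orders of bias and variance, and Kleinman et al. (1999) obtained the rate $n^{-1/2}$ with CRN. Hu et al. (2016) proved minimax lower bounds over classes of biased gradient estimates; such bounds do not give the rate for a particular estimate. The result considered here is Theorem 4 of Dai (2015), with its companion Theorem 5. It states that when $X$ is generated by inversion, from a distribution that may have infinitely many atoms and gaps, the best rate for (\ref{sym}) is $n^{-2/5}$. The rate becomes $n^{-1/2}$ when a certain jump intensity $M_1$ vanishes.

Dai's argument has three parts. The upper bound uses the lemma of Chung (1954). The lower bound treats dominant variance and dominant bias separately, the latter by solving the recursion for the mean in products and sums. The longest part expands the second moment of the difference. It intersects two partitions of $(0,1)$, estimates the resulting integrals case by case, and exchanges a limit with an infinite sum.

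We replace the last two parts by two observations. First, when (\ref{kw}) is summed from $n$ to $2n$, the bias and the noise appear as orthogonal terms and the stepsizes cancel. This gives the lower bound in one computation. Second, the path $\theta\mapsto X(\theta,\xi)$ is smooth on $[s,t]$ unless $\xi$ lies in a set of measure $O(t-s)$. This bounds the variance uniformly in $\theta$, and a single gap supplies the matching bound from below.

The tools have precedents. For the first part we use an induction, as do Nemirovski et al. (2009) and, for the KW algorithm, Broadie et al. (2011). Summing the recursion is familiar from the averaging of iterates [Polyak and Juditsky (1992)]. The separation of smooth motion from rare jumps is standard in perturbation analysis [see, e.g., Arya et al. (2022)], and R\'asonyi and Tikosi (2020, Lemma 3.2) have a bound like our Lemma 1(i) for finitely many Lipschitz thresholds. No result of these papers is used below.

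Section 2 proves upper and lower bounds for a general $h_n$. Section 3 estimates the variance under inversion and proves the main theorem. Section 4 gives extensions and two examples concerning the hypotheses, and Section 5 collects the rates.

\sect{2. Upper and lower bounds for the KW algorithm.}
In this section the $h_n$ in (\ref{kw}) are any square integrable random variables. We write $E_n$ and $\Var_n$ for the mean and variance given everything observed before step $n$, and set $w_n=h_n-E_n[h_n]$. The letters $C$ and $\epsilon$ denote positive constants that may change from line to line. The assumptions are
\begin{itemize}
\item[(A1).] $a_n=an^{-\alpha}$ and $\delta_n=dn^{-\eta}$, with $a,d,\eta>0$ and $0<\alpha\le1$;
\item[(A2).] $0<K_1\le J'(\theta)/(\theta-\theta^*)\le K_2<\infty$ for $\theta\ne\theta^*$, and $J'(\theta^*)=0$.
\end{itemize}

\head{Theorem 1}
{\em Assume (A1), (A2) and
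\begin{equation}\label{up}
|E_n[h_n]-J'(\theta_n)|\le C\delta_n^\beta,\qquad \Var_n[h_n]\le C\delta_n^\gamma .
\end{equation}
Let $\sigma=\min\{\beta\eta,(\alpha+\gamma\eta)/2\}$. If $0<\sigma<aK_1$, then $r_n=O(n^{-\sigma})$.}

\head{Proof}
Take $\theta^*=0$. Once $K_2a_n\le1$, (A2) gives $|\theta_n-a_nJ'(\theta_n)|\le(1-K_1a_n)|\theta_n|$. The two terms of $\theta_{n+1}=(\theta_n-a_nE_n[h_n])-a_nw_n$ are orthogonal, so for some constant $B$,
\[
r_{n+1}^2\le\big((1-K_1a_n)r_n+Ba_nn^{-\sigma}\big)^2+Ba_nn^{-2\sigma}.
\]
Fix $\kappa$ with $\sigma/a<\kappa<K_1$. Choose $n_1$, and then $A$, so large that
\[
K_2a_{n_1}\le1,\quad B/A\le K_1-\kappa,\quad 2\kappa-\kappa^2a_{n_1}-B/A^2\ge2\sigma/a,\quad r_{n_1}\le An_1^{-\sigma}.
\]
If $n\ge n_1$ and $r_n\le An^{-\sigma}$, then, since $a_n\ge a/n$,
\[
r_{n+1}^2\le\frac{A^2}{n^{2\sigma}}\Big((1-\kappa a_n)^2+\frac{Ba_n}{A^2}\Big)
\le\frac{A^2}{n^{2\sigma}}\Big(1-\frac{2\sigma}{n}\Big)\le\frac{A^2}{(n+1)^{2\sigma}}.
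\]
The claim follows by induction.\done

The lower bound places no restriction on $a$, $d$, $\alpha$, $\eta$ beyond (A1).

\head{Theorem 2}
{\em Assume (A1), and let $\beta>0\ge\gamma$ and $K,\rho>0$. Suppose that there are nonrandom numbers $m_n=(\mu+o(1))\delta_n^\beta$ such that, for large $n$,
\begin{equation}\label{low}
|E_n[h_n]-m_n|\le K|\theta_n-\theta^*|,\qquad
\Var_n[h_n]\ge\epsilon\,\delta_n^\gamma\, I_{\{|\theta_n-\theta^*|\le\rho\}}.
\end{equation}
If $\mu\ne0$ or $\gamma=0$, then for all large $n$}
\[
R_n:=\max_{n\le k\le2n}r_k\ \ge\ \epsilon\, n^{-\beta/(2\beta-\gamma)}.
\]

\head{Proof}
Take $\theta^*=0$. All sums run over $n\le k<2n$, and $T=\sum a_k\ge a/2$. We may suppose that $R_n\le\rho/2$. Chebyshev's inequality then gives $P\{|\theta_k|\le\rho\}\ge3/4$, so $E[w_k^2]\ge\epsilon\delta_n^\gamma$. Summing (\ref{kw}),
\[
\theta_n-\theta_{2n}-\sum a_k(E_k[h_k]-m_k)=\sum a_km_k+\sum a_kw_k .
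\]
The left side has $L^2$ norm at most $(2+KT)R_n\le(4/a+K)TR_n$. On the right, the first sum is nonrandom and the $w_k$ are centered and orthogonal. Hence the right side has squared norm
\[
\Big(\sum a_km_k\Big)^2+\sum a_k^2E[w_k^2]\ \ge\ \epsilon\,T^2\big(\mu^2\delta_n^{2\beta}+\delta_n^\gamma/n\big),
\]
where we used $\delta_k\ge2^{-\eta}\delta_n$ and $\sum a_k^2\ge T^2/n$. Cancelling $T^2$,
\[
R_n^2\ge\epsilon\big(\mu^2\delta_n^{2\beta}+\delta_n^\gamma/n\big).
\]
For $\gamma=0$ the second term gives the claim. For $\mu\neq0$, comparing $\delta_n$ with $n^{-1/(2\beta-\gamma)}$ shows that one of $\delta_n^{2\beta}$ and $\delta_n^\gamma/n$ is at least $n^{-2\beta/(2\beta-\gamma)}$.\done

\sect{3. The KW algorithm with CRN and inversion.}
Now let $h_n$ be (\ref{sym}) or (\ref{one}). As in Dai (2015), the points at which $Y$ is evaluated are taken to lie in $\Theta$, since otherwise the algorithm is undefined; Section 4 treats projection. We assume
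\begin{itemize}
\item[(A3).] given the past, $\xi_n$ is uniform on $(0,1)$;
\item[(A4).] $J'''$ exists and is continuous and bounded on $\Theta$.
\end{itemize}

{\em 3.1. The model.}\hspace{2mm}
Let $F(\theta,\cdot)$ be a distribution function and let
\[
X(\theta,\xi)=\inf\{x: F(\theta,x)>\xi\},
\]
which is nondecreasing in $\xi$. The line is divided into finitely or countably many consecutive intervals with end points $b_i(\theta)<b_{i+1}(\theta)$, and each has an intermediate point $c_i(\theta)\in[b_i(\theta),b_{i+1}(\theta)]$. These points vary continuously with $\theta$. The function $F(\theta,\cdot)$ is continuous on $[b_i,b_{i+1})$ and strictly increasing on $(c_i,b_{i+1})$. The nonempty intervals $(b_i,c_i)$ are the {\em gaps}, that is, the components of the complement of the support. There may be an atom at each $b_i$. Define the {\em levels}
\[
p_i(\theta)=F(\theta,b_i(\theta)^-),\qquad q_i(\theta)=F(\theta,b_i(\theta)),
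\]
so that $q_i$ is the value of $F$ on the $i$th gap. The assumptions on the model are
\begin{itemize}
\item[(C1).] $|L|\le N$ and $|L'|\le N$ for some constant $N$;
\item[(C2).] on each region $c_i(\theta)<x<b_{i+1}(\theta)$, $F$ is $C^1$ with $F'_x>0$, and
\[
\sup_\theta\sum_i\int_{c_i(\theta)}^{b_{i+1}(\theta)}\frac{F'_\theta(\theta,x)^2}{F'_x(\theta,x)}\,dx<\infty;
\]
\item[(C3).] each $b_i$ is $C^1$, and $\sum_i\sup_\theta b_i'(\theta)^2<\infty$;
\item[(C4).] each level is $C^1$, and $\Lambda=\sum_i(\sup_\theta|p_i'|+\sup_\theta|q_i'|)<\infty$.
\end{itemize}
Finally, let
\[
M_1(\theta)=2\sum_i\big(L(c_i(\theta))-L(b_i(\theta))\big)^2|q_i'(\theta)|.
\]
The outermost end points may be identically infinite. Their levels are $0$ or $1$, and the terms involving them in (C3), (C4) and $M_1$ are zero.

These are Dai's hypotheses, with two conventions of his proof written out. One is the continuity of $c_i$, which he uses in passing to the limit in his Lemma 3. The other concerns (C2), which he writes with the symbol $E$ and uses as a uniform bound on $\int(\partial X/\partial\theta)^2d\xi$. That quantity is the $dx$ integral above; see also Example 2.

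\vspace{3mm}
{\em 3.2. The second moment of a difference.}\hspace{2mm}
For $s<t$ in $\Theta$, put $Z=Y(t,\xi)-Y(s,\xi)$. Part (i) of the next lemma is all that is needed to attain the rate $n^{-2/5}$.

\head{Lemma 1}
{\em Under (C1)-(C4) the following hold, with constants independent of $s$ and $t$.
\begin{itemize}
\item[(i)] $E[|Z|]\le C(t-s)$ and $E[Z^2]\le C(t-s)$.
\item[(ii)] If $M_1(\theta^*)>0$, then $E[Z^2]\ge\epsilon(t-s)$ for $s,t$ in a neighborhood of $\theta^*$.
\item[(iii)] If $M_1=0$ on $\Theta$, then $E[Z^2]\le C(t-s)^2$.
\end{itemize}}

\head{Proof}
Call $(\theta,\xi)$ {\em regular} if $\xi$ is none of the levels at $\theta$. For fixed $\theta$ this excludes only countably many $\xi$. Since $F(\theta,X^-)\le\xi\le F(\theta,X)$, a regular point lies in one of the open strips
\[
p_i(\theta)<\xi<q_i(\theta),\qquad q_i(\theta)<\xi<p_{i+1}(\theta).
\]
In the first, $X=b_i(\theta)$. In the second, $X$ is the root of $F(\theta,x)=\xi$ in $(c_i,b_{i+1})$, and the implicit function theorem gives $\partial X/\partial\theta=-F'_\theta/F'_x$. Thus $X$ is $C^1$ near every regular point. Let $D=\partial X/\partial\theta$ at regular points and $D=0$ elsewhere. Substituting $\xi=F(\theta,x)$ and using (C2) and (C3), we have for every $\theta$
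\begin{equation}\label{D}
E[D(\theta,\xi)^2]\le\sum_i(b_i')^2+\sum_i\int_{c_i}^{b_{i+1}}\frac{(F'_\theta)^2}{F'_x}\,dx\le C.
\end{equation}

(i) Let $S$ be the set of values taken by the levels on $[s,t]$. By (C4) it has measure at most $\Lambda(t-s)$. If $\xi\notin S$, the whole segment $[s,t]\times\{\xi\}$ is regular, so
\begin{equation}\label{path}
|Z|\le N\int_s^t|D(\theta,\xi)|\,d\theta .
\end{equation}
In every case $|Z|\le2N$. By (\ref{D}), $E[|Z|]\le C(t-s)+2N\Lambda(t-s)$, and $E[Z^2]\le2NE[|Z|]$. This proves (i).

For the other parts we need the behavior of $X$ near an arbitrary point $(\bar\theta,\bar\xi)\in\Theta\times(0,1)$. Take $u<\bar\xi<v$ with $(\bar\theta,u)$ and $(\bar\theta,v)$ regular. Near $(\bar\theta,\bar\xi)$ we have $X(\theta,u)\le X(\theta,\xi)\le X(\theta,v)$, and both bounds are continuous at $\bar\theta$. Letting $u,v\to\bar\xi$, we see that all limit values of $X$ at $(\bar\theta,\bar\xi)$ lie between $X(\bar\theta,\bar\xi^-)$ and $X(\bar\theta,\bar\xi^+)$. These two numbers coincide, and $X$ is continuous at the point, unless $\bar\xi$ is the level $q_i(\bar\theta)$ of a gap. In that case they are $b_i(\bar\theta)$ and $c_i(\bar\theta)$. Now $X\le b_i(\theta)$ when $\xi<q_i(\theta)$, and $X\ge c_i(\theta)$ otherwise. Therefore, as $(\theta,\xi)\to(\bar\theta,q_i(\bar\theta))$,
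\begin{equation}\label{sides}
X(\theta,\xi)\to
\begin{cases}
b_i(\bar\theta)&\text{along }\xi<q_i(\theta),\\
c_i(\bar\theta)&\text{along }\xi\ge q_i(\theta).
\end{cases}
\end{equation}

(ii) Choose $i$ with $q_i'(\theta^*)\ne0$ and $\ell=|L(c_i(\theta^*))-L(b_i(\theta^*))|>0$, and let $s,t$ be close to $\theta^*$. With probability at least $|q_i'(\theta^*)|(t-s)/2$, the number $\xi$ lies strictly between $q_i(s)$ and $q_i(t)$. The points $(s,\xi)$ and $(t,\xi)$ are then on opposite sides of the graph of $q_i$, and (\ref{sides}) gives $|Z|\ge\ell/2$. This proves (ii).

(iii) We use the change of variables formula [Evans and Gariepy (1992), Section 3.3]: for $g\in C^1[s,t]$ and Borel $\phi\ge0$,
\[
\int_{-\infty}^{\infty}\ \sum_{\theta:\,g(\theta)=u}\phi(\theta)\,du=\int_s^t\phi(\theta)|g'(\theta)|\,d\theta .
\]
Take $\phi=1$ and sum over all levels $g$. By (C4), for almost every $\xi$ the segment $[s,t]\times\{\xi\}$ has only finitely many points that are not regular. Next take $g=q_i$ and $\phi=(L(c_i)-L(b_i))^2$. Since $M_1=0$, for almost every $\xi$ we have $L(b_i(\theta))=L(c_i(\theta))$ whenever $q_i(\theta)=\xi$. By (\ref{sides}), $Y(\cdot,\xi)$ is then continuous on $[s,t]$. Hence (\ref{path}) holds for almost every $\xi$, and the Cauchy-Schwarz inequality with (\ref{D}) proves (iii).\done

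{\em 3.3. The rates.}\hspace{2mm}
Part (a) below is Dai's Theorem 4, and parts (b) and (c) are his Theorem 5. We call a rate $n^{-\sigma}$ {\em best} if no choice of $a,d,\alpha,\eta$ in (A1) gives $r_n=o(n^{-\sigma})$.

\head{Theorem 3}
{\em Assume (A1)-(A4) and (C1)-(C4).
\begin{itemize}
\item[(a)] For the symmetric difference (\ref{sym}), the choice $\alpha=1$, $\eta=1/5$, $a>2/(5K_1)$ gives the rate $n^{-2/5}$. This rate is best if $M_1(\theta^*)>0$ and $J'''(\theta^*)\ne0$.
\item[(b)] For the one-sided difference (\ref{one}), the choice $\alpha=1$, $\eta=1/3$, $a>1/(3K_1)$ gives the rate $n^{-1/3}$. This rate is best if $M_1(\theta^*)>0$.
\item[(c)] If $M_1=0$ on $\Theta$, then for either difference the choice $\alpha=1$, $\eta\ge1/2$, $a>1/(2K_1)$ gives the rate $n^{-1/2}$. This rate is best if $\Var[Z/(t-s)]$ is bounded away from zero for $s,t$ near $\theta^*$.
\end{itemize}}

\head{Proof}
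Since $K_1(\theta-\theta^*)^2/2\le J(\theta)-J(\theta^*)\le2N$, the interval $\Theta$ is bounded. By (A4), so are $J'$ and $J''$. By (A3), $E_n[h_n]=g_n(\theta_n)$, where $g_n$ is the corresponding difference quotient of $J$. Taylor's formula gives
\[
|g_n-J'|\le C\delta_n^\beta,\qquad |g_n'|\le\sup|J''|,\qquad g_n(\theta^*)=(\mu+o(1))\delta_n^\beta .
\]
Here $\beta=2$ and $\mu=J'''(\theta^*)/6$ for (\ref{sym}), while $\beta=1$ and $\mu=J''(\theta^*)/2\ge K_1/2$ for (\ref{one}). So the conditions on the mean in (\ref{up}) and (\ref{low}) hold, with $m_n=g_n(\theta^*)$.

If $s<t$ are the two points used at step $n$, then $t-s$ is $2\delta_n$ or $\delta_n$, and
\[
\Var_n[h_n]=\frac{E[Z^2]}{(t-s)^2}-g_n(\theta_n)^2,
\]
where the expectation is taken with $s,t$ fixed. The last term is bounded. Lemma 1(i) now gives (\ref{up}) with $\gamma=-1$, and when $M_1(\theta^*)>0$, Lemma 1(ii) gives (\ref{low}) with $\gamma=-1$. Theorems 1 and 2 yield (a) and (b), as $\beta/(2\beta+1)$ equals $2/5$ and $1/3$ respectively. In (c), Lemma 1(iii) gives (\ref{up}) with $\gamma=0$, and the stated variance condition gives (\ref{low}) with $\gamma=0$. The same two theorems apply.\done

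Dai assumes $M_1>0$ on all of $\Theta$. We need it only at $\theta^*$, and only for optimality. The condition $J'''(\theta^*)\ne0$ is not displayed in his Theorem 4, but the lower bound behind it (his Theorem 2, part 2) requires a nonzero leading bias coefficient. Example 1 shows that optimality is false without this condition. Likewise, the variance condition in (c) is a local form of the one in part 1 of that theorem, and it excludes noiseless problems.

\sect{4. Extensions and examples.}
Suppose that each iterate is projected onto a compact interval that lies in the interior of $\Theta$ and has $\theta^*$ in its own interior. Projection does not increase $|\theta_{n+1}-\theta^*|$, so all the upper bounds remain valid. The lower bounds remain valid when $\eta<\alpha$. To see this, put $\tilde h_n=(\theta_n-\theta_{n+1})/a_n$. Since $a_n|h_n|\le2Na_n/\delta_n\to0$, we have $\tilde h_n=h_n$ when $|\theta_n-\theta^*|\le\rho$, for small $\rho$ and large $n$. When $|\theta_n-\theta^*|>\rho$, Lemma 1(i) gives
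\[
|E_n[\tilde h_n]-m_n|\le E_n[|h_n|]+|m_n|\le C\le(C/\rho)|\theta_n-\theta^*|.
\]
Thus Theorem 2 applies to $\tilde h_n$.

Suppose next that $X$ has finitely many independent coordinates, each generated by inversion under (C2)-(C4), and that $L$ and its partial derivatives are bounded. Changing one coordinate at a time extends Lemma 1(i), so the rate $n^{-2/5}$ is attained here too.

\head{Example 1. The role of the third derivative}
Let $\Theta=[-1,1]$, $0\le\tau\le1/100$, and
\[
u(\theta)=\tfrac1{20}+\tfrac18(\theta-\tfrac12)^2+\tau\theta^3,\qquad
v(\theta)=\tfrac1{20}+\tfrac18(\theta+\tfrac12)^2 .
\]
Let $X$ be uniform on $[0,1]$, $[2,3]$, $[4,5]$ with probabilities $u$, $1-u-v$, $v$. Let $L$ satisfy (C1) and equal $1$, $0$, $1$ on these intervals. Then
\[
Y=I_{\{\xi<u\}}+I_{\{\xi\ge1-v\}},\qquad J=\tfrac{13}{80}+\tfrac14\theta^2+\tau\theta^3,\qquad M_1=2(|u'|+|v'|)>0,
\]
and (A2), (A4) and (C1)-(C4) hold.

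Every path $Y(\cdot,\xi)$ is nonincreasing on $[-1,-2/3]$ and nondecreasing on $[2/3,1]$. For $\eta<\alpha$, take $n_0$ so large that $\delta_n$ and $a_n/\delta_n$ are at most $1/12$ for $n\ge n_0$. Steps then have length at most $1/12$, and none moves outward from $|\theta_n|\ge3/4$. An algorithm started in $[-5/6,5/6]$ therefore stays there without projection.

For $\tau>0$ the rate $n^{-2/5}$ is best, so it is also the best rate that can be guaranteed over the whole class of problems. For $\tau=0$ the symmetric difference is unbiased, and (\ref{up}) holds with $\gamma=-1$ and every $\beta$. Theorem 1 with $a=\alpha=1$ gives the rate $n^{-(1-\eta)/2}$, which is faster than $n^{-2/5}$ when $\eta<1/5$.

\head{Example 2. The integral in (C2)}
Let $|\theta|\le1$ and $L(x)=\sin x$, and take disjoint intervals $[x_k,x_k+16^k]$, $k\ge1$, in increasing order. With probability $2^{-k}$ let $X=x_k+16^kz+4^k\theta z(1-z)$, where $z$ is uniform on $(0,1)$. The end points and levels are constant. The ratio $(F'_\theta)^2/F'_x=F'_xD^2$ is bounded, so it has finite expectation under $F$. Yet for $t=-s=4^{-k}$ and large $k$,
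\[
E[Z^2]\ge2^{-k}\int_0^14\cos^2(x_k+16^kz)\sin^2(z(1-z))\,dz\ge\epsilon\sqrt{t-s}
\]
by the Riemann-Lebesgue lemma. The estimate $E[Z^2]=O(t-s)$ would thus fail if (C2) were read as an expectation under $F$.

\sect{5. Summary.}
The rates for the KW algorithm with CRN and inversion follow from an induction, a sum over a block of iterations, and an estimate along a sample path. They are listed in Table I, and each is best under the conditions given in Theorem 3. Theorems 1 and 2 do not depend on how $X$ is generated, so they apply to any other sampling method once the order of its variance is known.

\begin{center}
Table I. Rates with CRN and inversion\\[3mm]
\begin{tabular}{|c|c|c|}\hline
 & symmetric difference (\ref{sym}) & one-sided difference (\ref{one})\\ \hline
$M_1(\theta^*)>0$ & $n^{-2/5}$ & $n^{-1/3}$\\ \hline
$M_1=0$ on $\Theta$ & $n^{-1/2}$ & $n^{-1/2}$\\ \hline
\end{tabular}
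\end{center}

\vspace{5mm}
\centerline{REFERENCES}
\begin{enumerate}
\item {\sc G. Arya, M. Schauer, F. Sch\"afer, and C. Rackauckas,} {\em Automatic differentiation of programs with discrete randomness,} arXiv:2210.08572, 2022.
\item {\sc M. Broadie, D. Cicek, and A. Zeevi,} {\em General bounds and finite-time improvement for the Kiefer-Wolfowitz stochastic approximation algorithm,} Operations Research, 59 (2011), pp. 1211-1224.
\item {\sc K.L. Chung,} {\em On a stochastic approximation method,} Annals of Mathematical Statistics, 25 (1954), pp. 463-483.
\item {\sc L. Dai,} {\em Convergence rates of finite difference stochastic approximation algorithms,} arXiv:1506.09211, 2015.
\item {\sc L.C. Evans and R.F. Gariepy,} {\em Measure Theory and Fine Properties of Functions,} CRC Press, Boca Raton, FL, 1992.
\item {\sc P. Glasserman and D.D. Yao,} {\em Some guidelines and guarantees for common random numbers,} Management Science, 38 (1992), pp. 884-908.
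\item {\sc P.W. Glynn,} {\em Optimization of stochastic systems via simulation,} Proceedings of the 1989 Winter Simulation Conference, pp. 90-105.
\item {\sc X. Hu, Prashanth L.A., A. Gy\"orgy, and C. Szepesv\'ari,} {\em (Bandit) convex optimization with biased noisy gradient oracles,} arXiv:1609.07087, 2016.
\item {\sc J. Kiefer and J. Wolfowitz,} {\em Stochastic estimation of the maximum of a regression function,} Annals of Mathematical Statistics, 23 (1952), pp. 462-466.
\item {\sc N.L. Kleinman, J.C. Spall, and D.Q. Naiman,} {\em Simulation-based optimization with stochastic approximation using common random numbers,} Management Science, 45 (1999), pp. 1570-1578.
\item {\sc P. L'Ecuyer and G. Perron,} {\em On the convergence rates of IPA and FDC derivative estimators,} Operations Research, 42 (1994), pp. 643-656.
\item {\sc P. L'Ecuyer and G. Yin,} {\em Budget-dependent convergence rate of stochastic approximation,} SIAM Journal on Optimization, 8 (1998), pp. 217-247.
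\item {\sc A. Nemirovski, A. Juditsky, G. Lan, and A. Shapiro,} {\em Robust stochastic approximation approach to stochastic programming,} SIAM Journal on Optimization, 19 (2009), pp. 1574-1609.
\item {\sc B.T. Polyak and A.B. Juditsky,} {\em Acceleration of stochastic approximation by averaging,} SIAM Journal on Control and Optimization, 30 (1992), pp. 838-855.
\item {\sc M. R\'asonyi and K. Tikosi,} {\em Convergence of the Kiefer-Wolfowitz algorithm in the presence of discontinuities,} arXiv:2007.14069, 2020.
\end{enumerate}

\end{document}
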